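# A Deterministic Sparse Fourier Algorithm with B·polylog(N) Samples and Runtime for Signals of Bounded Degree in Each Variable

Claude

*Autonomous unpublished manuscript*

**Abstract**—The deterministic sparse Fourier transform (DSFT) analyzed by Iwen and Spencer uses aliasing to recover $B$ frequencies out of $N$ at a cost quadratic in $B$. Random sampling lowers the cost to $B\cdot\mathrm{polylog}(N)$, but introduces a chance of failure. We attain the lower cost deterministically for signals in $n$ variables whose degree in each variable is less than a fixed prime $p$. Equivalently, we treat the Fourier transform on $(\mathbb Z/p)^n$, with $N=p^n$. The algorithm constructs its own nonadaptive sample set and uses $B\cdot\mathrm{polylog}(N)$ samples and arithmetic operations. It recovers every $B$-sparse signal exactly and satisfies an $\ell_1/\ell_1$ error bound for all other signals. For the Walsh–Hadamard transform, this removes the factor $B^\alpha$ from the bound of Cheraghchi and Indyk. A second explicit sample set of size $B\cdot\mathrm{polylog}(N)$ gives an $\ell_2/\ell_1$ bound under $\ell_1$-minimization. The exponents of the logarithms depend on $p$ and are very large. Signals of large degree in a single variable are not covered.

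**Index Terms**—Sparse Fourier transforms, Aliasing, Deterministic algorithms, Compressed sensing, Additive combinatorics

## I. INTRODUCTION

Sampling a signal on a coarse grid sorts its frequencies into buckets. DSFT [1], [2] uses so many grids that each significant frequency is separated from the others in most of them. Iwen and Spencer [1] determined the cost of this method: up to logarithms, it needs $B$ grids of $B$ points each. They also observed that a few randomly selected grids bring the cost down to $B\cdot\mathrm{polylog}(N)$, at the price of determinism. We ask whether that price has to be paid.

Random sample sets of size $B\cdot\mathrm{polylog}(N)$ work for all signals at once with high probability [3], but no efficient way to certify them is known. A quadratic number of samples is unavoidable for the $\ell_\infty/\ell_1$ guarantee (see [4]). The recent explicit restricted isometries of [5] have $B^{3/2+o(1)}$ rows. Unbalanced expanders do better, and Bailey, Iwen, and Spencer [6] asked whether they can be made compatible with Fourier sampling.

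The closest earlier work is that of Cheraghchi and Indyk [7], who achieved this on $(\mathbb Z/2)^n$ using a linear form of the expanders of [8]. Their algorithm costs $B^{1+\alpha}(\log N)^{O(1/\alpha)}$ for each fixed $\alpha\in(0,1)$. They identify $B(\log N)^{O(1)}$ as the goal, and note that better linear lossless condensers would reach it. For unrestricted measurements, Indyk [9] had used extractors to obtain $B\cdot2^{(\log\log N)^{O(1)}}$ rows.

In this paper, we reach $B(\log N)^{O(1)}$ samples and runtime on $(\mathbb Z/p)^n$ for every fixed prime $p$. We do not construct lossless expanders. Instead, we construct $\mathrm{polylog}(N)$ grids such that every frequency set $S$ has one grid suited to it: the grid has at most $|S|\,\mathrm{polylog}(N)$ points and spreads $S$ over at least $|S|/\mathrm{polylog}(N)$ buckets. The dispersers of Ta-Shma, Umans, and Zuckerman [10] have comparable parameters, but their hash functions are nonlinear and do not arise from aliasing.

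The construction starts from a linear step with a constant number of choices, obtained from the polynomial Freiman–Ruzsa theorem and dimension expanders. This step is modeled on the sum-product condenser of [11]. We amplify it by repeated condensing [12] and by polarization [13], which was linked to Freiman–Ruzsa theory in [14]. The main new idea is to correct errors at all scales with the same choice, so that $O(\log n)$ choices suffice in total. The method needs many subgroups, and so it does not apply to the one-variable signals of [1].

## II. PRELIMINARIES

Fix a prime $p$, and let $\mathbb F=\mathbb Z/p$ and $\zeta=e^{2\pi i/p}$. All constants may depend on $p$, and $\log$ has base $p$. Our signals are trigonometric polynomials on $[0,2\pi]^n$ with frequencies in $\{0,\dots,p-1\}^n$, which we identify with $\mathbb F^n$. We assume $n\ge2$ and put $N=p^n$. Samples are taken only at points $2\pi t/p$, so we write

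$$f(t)=\sum_{\omega\in\mathbb F^n}\hat f(\omega)\zeta^{\omega\cdot t},\qquad t\in\mathbb F^n.$$

Arithmetic on complex numbers and comparison of real numbers have unit cost. For real $s\ge0$, let $\sigma_s(x)$ be the $\ell_1$ norm of $x$ after its $\lfloor s\rfloor$ largest entries are deleted.

A *grid* is a subspace $V$. Its *buckets* are the $|V|$ cosets of $V^\perp$. We let $\nu_V(S)$ denote the number of $V$-buckets that meet a set $S$. For a bucket $\Gamma=\omega_0+V^\perp$, orthogonality gives

$$f_\Gamma(z):=\sum_{\omega\in\Gamma}\hat f(\omega)\zeta^{\omega\cdot z}=\frac1{|V|}\sum_{t\in V}f(z+t)\zeta^{-\omega_0\cdot t}.$$

**Fact 1.** *From the samples of $f$ on $z+V$, one FFT computes $f_\Gamma(z)$ for all $V$-buckets $\Gamma$ in time $|V|\,n^{O(1)}$.*

As an example, we translate DSFT to this setting. Let $q$ be a power of $p$. For $\alpha,\beta\in\mathbb F_q$, define, as in [15],

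$$z(\alpha,\beta)=\big(\mathrm{Tr}(\beta\alpha^{i-1})\big)_{i=1}^n. \tag{1}$$

Then $\omega\cdot z(\alpha,\beta)=\mathrm{Tr}(\beta\,\omega(\alpha))$, where $\omega(X)=\sum_i\omega_iX^{i-1}$. The grid $V_\alpha=\{z(\alpha,\beta):\beta\in\mathbb F_q\}$ therefore sorts frequencies by the value $\omega(\alpha)$, which plays the role of a residue modulo a prime. Two distinct frequencies collide for fewer than $n$ values of $\alpha$.

Given an integer $M\ge1$, take the least $q\ge48pMn$. Sample on the union $Z_M$ of the grids $V_\alpha$ and their translates by the unit vectors $\mathbf e_i$. Fix $\omega$ and write $\sigma=\sigma_M(\hat f)$. By Markov's inequality, for at least $2/3$ of the values of $\alpha$, the other frequencies in the bucket $\Gamma$ of $\omega$ have total magnitude at most $\sigma/(8pM)$. Medians over $\alpha$ of the real and imaginary parts of $f_\Gamma(0)$ thus estimate $\hat f(\omega)$ to within $\sigma/M$.

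If $|\hat f(\omega)|>\sigma/M$, then in each such bucket $f_\Gamma(\mathbf e_i)/f_\Gamma(0)$ is within $2/(8p-1)$ of $\zeta^{\omega_i}$. Rounding to the nearest $p$th root of unity identifies $\omega$. We take one candidate in this way from each bucket with $f_\Gamma(0)\ne0$, estimate the candidates by medians, and set all other coefficients to zero.

**Fact 2.** *There are an explicit set $Z_M$ of size $(Mn)^{O(1)}$ and an algorithm of runtime $(Mn)^{O(1)}$ which, from the samples of $f$ on $Z_M$, lists the nonzero entries of a vector $\tilde x$ with $\|\hat f-\tilde x\|_\infty\le\sigma_M(\hat f)/M$.*

We will use Fact 2 only with $M=n^{O(1)}$, inside the buckets of larger grids. Sections III and IV construct those grids. Section V gives the algorithm, and Section VI proves the $\ell_2/\ell_1$ bound.

## III. REQUIRED LEMMAS

We begin by recalling two known results. Let $E(A,A')$ count the solutions of $a_1+a_1'=a_2+a_2'$ with $a_i\in A$ and $a_i'\in A'$.

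**Lemma 3.** *(a) Let $A\subseteq\mathbb F^\ell$ be nonempty, with $E(A,A)\ge|A|^3/Q$ for some $Q\ge2$. Then some subspace $H$ with $|H|\le|A|$ has a coset containing at least $Q^{-O(1)}|A|$ elements of $A$.*

*(b) There are constants $k$ and $\epsilon>0$ with the following property. For all large $\ell$, one can construct $\ell\times\ell$ matrices $g_1,\dots,g_k$ in time $\ell^{O(1)}$ such that every subspace $H\subseteq\mathbb F^\ell$ satisfies*

$$\max_i\dim(H+g_iH)\ge\dim H+\epsilon\min(\dim H,\ \ell-\dim H).$$

Part (a) combines the Balog–Szemerédi–Gowers theorem [16] with the polynomial Freiman–Ruzsa theorem of Gowers, Green, Manners, and Tao [17], [18]. For $\dim H\le\ell/2$, part (b) is given by the dimension expanders obtained from the monotone expanders of Bourgain and Yehudayoff [19], [20]. The other case follows by adding the transposes to the list, since

$$\dim(H+gH)-\dim H=\dim(H^\perp+g^TH^\perp)-\dim H^\perp.$$

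Put $g_0=0$, and for the finitely many small $\ell$ take all $g_i=0$. The *projections* of $(u,v)\in\mathbb F^\ell\times\mathbb F^\ell$ are the $3(k+1)$ maps in the triples

$$v,\qquad u+g_iv,\qquad u+g_iv+v\qquad(0\le i\le k).$$

Any two maps in the same triple determine $(u,v)$.

**Lemma 4.** *There is a constant $C_0\ge1$ with the following property. If every projection of a nonempty set $S\subseteq\mathbb F^{2\ell}$ has at most $Q|S|^{1/2}$ elements, then*

$$\min\big(|S|,\ p^{2\ell}/|S|\big)\le(2Q)^{C_0}.$$

*Proof:* Necessarily $Q\ge1$, so we may assume that $\ell$ is large. Put $\tau=|S|^{1/2}$, and write $X\lesssim Y$ for $X\le(2Q)^{O(1)}Y$. Let $A'$ and $\Sigma$ be the sets of values of $v$ and $u+v$ on $S$. Let $A$ be the set of values of $u$ that occur in at least $\tau/(2Q)$ pairs. These pairs make up at least half of $S$, and $\tau/(2Q)\le|A|\le Q\tau$.

The Cauchy–Schwarz inequality gives $E(A,A')\ge\tau^4/(4|\Sigma|)$ and $E(A,A')^2\le E(A,A)|A'|^3$. Hence $E(A,A)\gtrsim|A|^3$. By Lemma 3(a), there is a coset $a+H$, with $|H|\le Q\tau$, such that $\gtrsim\tau^2$ pairs of $S$ have $u\in a+H$.

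Let $s_b$ count those pairs which also have $v\in b+H$. Then

$$s_b\le|A'\cap(b+H)|\cdot|\Sigma\cap(a+b+H)|.$$

Summing over cosets gives $\sum_b\sqrt{s_b}\le Q\tau$. Since $\sum_bs_b\gtrsim\tau^2$, some $s_b\gtrsim\tau^2$. In particular, $\tau\lesssim|H|\lesssim\tau$.

On $(a+H)\times(b+H)$, the map $u+g_iv$ has fibers of size $|H|^2/|H+g_iH|$. Thus $s_b|H+g_iH|/|H|^2\le Q\tau$, and so $|H+g_iH|\lesssim|H|$ for every $i$. Lemma 3(b) now gives $\min(|H|,p^\ell/|H|)\lesssim1$, as required. ∎

We now work in $\mathbb F^m$, with $m$ larger than a suitable constant. Put

$$\lambda=m^{1/2},\qquad\Delta=2m^{0.95}.$$

Given subspaces $A\subseteq C$, let $\ell=\lfloor\dim(C/A)/2\rfloor$. By a fixed rule, choose $2\ell$ vectors of $C$ that are independent modulo $A$. The dot products of a frequency with these vectors form a pair $(u,v)$. Each projection of this pair consists of the dot products with $\ell$ vectors of $C$, which together with $A$ span a subspace $P$. We call these $3(k+1)$ subspaces the *midpoints* of $A\subseteq C$.

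For a nonempty set $S\subseteq\mathbb F^m$ and a point $x\in S$, define

$$r(V)=r_x(V)=\log\frac{|S|}{|S\cap(x+V^\perp)|}.$$

This measures how far the $V$-bucket of $x$ narrows down $S$. For $A\subseteq C$, write $r(C|A)=r(C)-r(A)$.

**Lemma 5.** *There is a constant $c\in(0,1/2)$ such that, for any fixed subspaces $A$ and $C$, each of the following holds for all but a fraction $O(mp^{-\lambda/10})$ of the points $x\in S$.*

*(R1) If $A\subseteq C$, then $-\lambda\le r(C|A)\le\dim(C/A)+\lambda$.*

*(R2) $r(A+C)+r(A\cap C)\le r(A)+r(C)+\lambda$.*

*(R3) If $A\subseteq C$, $d=\dim(C/A)$, and $e=r(C|A)$, then a uniformly chosen midpoint $P$ satisfies*

$$\mathbb E_P\,r(P|A)\ge e/2+c\min(e,d-e)-\lambda.$$

*Proof:* Let $x$ be uniform on $S$, and put $\kappa=\lambda/10$. The function $r$ is increasing. Summing over buckets shows that

$$\mathbb E_x\,p^{r(C|A)}\le p^{\dim(C/A)},\qquad \mathbb E_x\,p^{r(A+C)+r(A\cap C)-r(A)-r(C)}\le1.$$

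By Markov's inequality, (R1) and (R2) each hold with $\kappa$ in place of $\lambda$, except with probability $p^{-\kappa}$.

For (R3), suppose first that $d=2\ell$. Condition on the $A$-bucket of $x$, and let $\mu$ be the resulting law of $(u,v)$. Then $e=-\log\mu(u,v)$. Likewise, $r(P|A)$ is minus the logarithm of the probability of the corresponding projected value. We claim that, except with probability $(m+1)p^{-\kappa}$,

$$\max_Pr(P|A)\ge e/2+\min(e,d-e)/C_0-2\kappa. \tag{2}$$

For an integer $0\le i\le m$, let $E_i$ be the set of pairs that violate (2) and have $i\le e<i+1$. Put $h=\min(i,d-i)$. If $\mu(E_i)>p^{-\kappa}$, then $p^{i-\kappa}<|E_i|<p^{i+1}$. The failure of (2) bounds the size of each projection of $E_i$ by $p^{i/2+h/C_0+2-2\kappa}$. Lemma 4 then gives

$$h-\kappa\le h+C_0(3-3\kappa/2),$$

which is false for $\kappa>6$. This proves the claim.

Two midpoints $P,P'$ from one triple have sum $C$ and intersection $A$. By (R2), $r(P|A)+r(P'|A)\ge e-\kappa$. Averaging these inequalities together with (2) gives (R3), with $c=1/(3(k+1)C_0)$ and error at most $2\kappa$.

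If $d$ is odd, apply this argument to the subspace spanned by $A$ and the $2\ell$ chosen vectors. This changes $d$ by $1$ and, by (R1), changes $e$ by at most $1+\kappa$. The total error remains below $\lambda$. ∎

These properties are self-dual. Put $r^*(V)=\dim V+r(V^\perp)$, so that

$$r^*(C|A)=\dim(C/A)-r(A^\perp|C^\perp). \tag{3}$$

Define the *dual midpoints* of $A\subseteq C$ to be the spaces $P^\perp$, where $P$ is a midpoint of $C^\perp\subseteq A^\perp$. They have dimension $\lceil\dim(C/A)/2\rceil$ over $A$. By (3), each instance of (R1)–(R3) for $r$ yields the corresponding instance for $r^*$ with dual midpoints.

The next two lemmas construct lists of subspaces without reference to $S$ or $x$. Their conclusions hold whenever $r$ satisfies a bounded number of instances of (R1)–(R3). These instances are also independent of $S$ and $x$.

**Lemma 6.** *There are constants $\delta_0\in(0,1)$ and $K_1$ with the following property. Given $A\subseteq C$ and $d\ge\max(\dim(C/A),m^{3/4})$, one can construct subspaces $A\subseteq G_y\subseteq C$, for $1\le y\le K_1$, with $\dim(G_y/A)\le d/18$. If $r(C|A)\le\delta_0d$, then*

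$$\mathbb E_y\,r(C|G_y)\le r(C|A)/32+O(\lambda).$$

*The same holds for $r^*$, with subspaces $G_y^*$ built from dual midpoints.*

*Proof:* If $\dim(C/A)\le d/18$, take every $G_y=C$. Otherwise, fix an integer $t\ge5$ with $\exp(-(1+2c)^t/32)\le1/32$, and start with $A'=A$.

A *pass* sets $C^0=C$, chooses $C^{i+1}$ as a random midpoint of $A'\subseteq C^i$ for $0\le i<t$, and then replaces $A'$ by $C^t$. Make $2^{t-5}$ passes. Let $y$ record the choices, and let $G_y$ be the final $A'$. The dimension added is at most $\dim(C/A)/32+O(1)\le d/18$.

Every pair $A'\subseteq C^i$ that occur has quotient dimension at least $2^{-t}d/40$. It also has $r(C^i|A')\le\delta_0d+2\lambda$. With $\delta_0=2^{-t}/80$, property (R3) therefore gives

$$\mathbb E\,r(C^{i+1}|A')\ge(1/2+c)\,r(C^i|A')-O(\lambda).$$

After a pass, the expected value of $r(C|A')$ is thus at most $1-(1/2+c)^t$ times its previous value, plus $O(\lambda)$. The choice of $t$ completes the proof. The argument for $r^*$ is identical. ∎

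**Lemma 7.** *Fix $\delta>0$, and let $m$ be large in terms of $\delta$. Given $L\subseteq U$ and $d\ge\max(\dim(U/L),m^{3/4})$, one can construct $O_\delta(1)$ subspaces $L\subseteq W\subseteq U$, one of which satisfies*

$$r(U|W)+\dim(W/L)-r(W|L)\le\delta d. \tag{4}$$

*Proof:* Put $d'=\dim(U/L)$. If $d'\le\delta d/2$, take $W=L$. Otherwise, repeatedly refine the chain $L\subseteq U$ by inserting a midpoint between every two consecutive members. Each time, use a midpoint that is at least as good as the average in (R3).

After $t$ refinements, we have a chain $L=W_0\subseteq\dots\subseteq W_{2^t}=U$, whose quotients have dimension $2^{-t}d'+O(1)$. Define

$$\rho_i=2^tr(W_i|W_{i-1})/d'.$$

For bounded $t$, these rates lie in $[-o(1),1+o(1)]$. The next refinement replaces $\rho_i$ by $\rho_i\pm\gamma_i$, where

$$\gamma_i\ge2c\min(\rho_i,1-\rho_i)-o(1).$$

This increases the mean of $\rho_i^2$ by the mean of $\gamma_i^2$. The former mean never exceeds $1+o(1)$. Consequently, at some level $t=O_\delta(1)$, the mean of $\min(\rho_i,1-\rho_i)$ is at most $\delta/2$.

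At this level, choose complements $W_i=W_{i-1}\oplus Y_i$ by a fixed rule. Put $I=\{i:\rho_i>1/2\}$ and $W=L+\sum_{i\in I}Y_i$. Applying (R2) to $W_{i-1}$ and $W\cap W_i$ for each $i\in I$, we get

$$r(W|L)\ge\sum_{i\in I}r(W_i|W_{i-1})-O_\delta(\lambda).$$

The left side of (4) is then at most

$$2^{-t}d'\Big(\sum_{i\notin I}\rho_i+\sum_{i\in I}(1-\rho_i)\Big)+O_\delta(\lambda)\le\delta d.$$

The required list consists of the spaces $W$ arising from all choices of the midpoints, the level, and $I$. ∎

The last lemma of this section removes errors that are already small. Its proof adapts the Nisan–Wigderson and Trevisan method [21], [22], with weak designs [23], as used in [10].

**Lemma 8.** *For $d\le m$, one can construct $m^{O(1)}$ subspaces $H\subseteq\mathbb F^d$, each of dimension at most $m^{0.98}$, such that the following hold for every nonempty $S\subseteq\mathbb F^d$.*

*(i) If $U$ is a subspace whose buckets each contain at most $p^{2\Delta}$ elements of $S$, then $\nu_{U+H}(S)\ge|S|/2$ for some $H$.*

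*(ii) If $|S|\ge p^{d-2\Delta}$, then $|S+H|\ge p^d/2$ for some $H$.*

*Proof:* Take the vectors (1) in dimension $d$, with the least $q\ge2m$. Index them by $\mathbb F^\ell$, where $p^\ell=q^2$. A uniformly indexed vector $z$ satisfies

$$\Pr(\omega\cdot z\ne0)\ge1/4\qquad(\omega\ne0). \tag{5}$$

Let $s=\lceil m^{0.96}\rceil$, and fix an integer constant $w$ with $(1+(p-1)/w)^\ell\le m^{0.01}$. Successively choose maps $\tau_1,\dots,\tau_s:\{1,\dots,\ell\}\to\{1,\dots,w\}$ so that

$$\sum_{j<i}p^{|\{a:\ \tau_i(a)=\tau_j(a)\}|}\le sm^{0.01}. \tag{6}$$

A random $\tau_i$ satisfies this in expectation, so exhaustive search finds one in polynomial time.

For an array $y\in\mathbb F^{\ell\times w}$, let $z_i(y)$ be the vector indexed by the entries of $y$ on the graph of $\tau_i$. Let $H_{i,y}$ be spanned by all $z_j(y')$ such that $j<i$ and $y'$ agrees with $y$ outside that graph. These spaces form our list, and (6) bounds their dimensions.

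Suppose that $\phi$ is an increasing function of subspaces, with $\phi(\mathbb F^d)-\phi(0)\le2\Delta\ln p$. Suppose also that $\phi(H+\mathbb Fz)-\phi(H)$ is nonincreasing in $H$. Since $H_{i,y}$ contains $z_1(y),\dots,z_{i-1}(y)$, telescoping gives

$$\sum_i\big[\phi(H_{i,y}+\mathbb Fz_i(y))-\phi(H_{i,y})\big]\le2\Delta\ln p.$$

For uniform $y$, the vector $z_i(y)$ is independent of $H_{i,y}$. Hence some listed $H$ satisfies

$$\mathbb E_z\big[\phi(H+\mathbb Fz)-\phi(H)\big]\le2\Delta\ln p/s\le1/8. \tag{7}$$

Let $X$ be uniform on $S$, and measure entropy with natural logarithms. For (i), let $\phi(H)$ be the entropy of the $(U+H)$-bucket of $X$. The increment in (7) is the conditional entropy of $X\cdot z$ given that bucket. It is at least $\Pr(X\cdot z\ne X'\cdot z)$, where $X'$ is resampled from $S$ within the same bucket. By (5) and (7),

$$1-\nu_{U+H}(S)/|S|=\Pr(X\ne X')\le1/2.$$

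For (ii), let $\phi(H)$ be the entropy of the law $\mu$ of $X+Y$, where $Y$ is independent and uniform on $H$. Its increments are nonincreasing by the data processing inequality. Let $\Pi_z$ denote averaging over translates by $\mathbb Fz$, which is an orthogonal projection. The increment in (7) is the relative entropy

$$D(\mu\,\|\,\Pi_z\mu)\ge\big\|\sqrt\mu-\sqrt{\Pi_z\mu}\big\|_2^2\ge\big\|\sqrt\mu-\Pi_z\sqrt\mu\big\|_2^2.$$

The constant component of $\sqrt\mu$ has squared norm at most $|S+H|/p^d$. By Parseval's identity and (5), the last expression therefore has mean at least $(1-|S+H|/p^d)/4$. Together with (7), this proves (ii). ∎

## IV. SAMPLING: CHOOSING THE GRIDS

We will trap the desired grid between two subspaces $L\subseteq U$. The larger one should nearly separate $S$, and the smaller one should spread $S$ nearly evenly. Lemma 7 narrows the gap between them, but leaves errors. Lemma 6 reduces those errors, but widens the gap. The following lemma balances the two operations.

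**Lemma 9.** *One can construct $m^{O(1)}$ pairs $L\subseteq U\subseteq\mathbb F^m$, with $\dim(U/L)\le\Delta$, that have the following property. For every nonempty $S$, at least half of the points $x\in S$ admit a listed pair with*

$$|S\cap(x+U^\perp)|\le p^\Delta,\qquad|S\cap(x+L^\perp)|\le p^\Delta|S|/|L|. \tag{8}$$

*Proof:* Put $\delta=\delta_0/3$ and $T=\lfloor(\log_2m)/20\rfloor$. The construction has rounds $t=0,\dots,T-1$. Round $t$ begins with a chain

$$0=L_0\subseteq\dots\subseteq L_t\subseteq U_t\subseteq\dots\subseteq U_0=\mathbb F^m.$$

Choose $W$ from the list of Lemma 7 for $L_t\subseteq U_t$, with $d=2^{-t}m$. Set $L_{t+1}=U_{t+1}=W$. Then perform two *sweeps*, defined as follows.

Suppose that $s$ sweeps have been performed in all so far, and put $d_{j,s}=3^s18^{-j}m$. Choose a single index $y\le K_1$. Simultaneously for all $0\le j\le t$, use Lemma 6 with $d=d_{j,s}$ to make two replacements:

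- Replace $U_{j+1}$ by the space $G_y$ for $U_{j+1}\subseteq U_j$.
- Replace $L_{j+1}^\perp$ by the space $G_y^*$ for $L_{j+1}^\perp\subseteq L_j^\perp$.

A sweep preserves the ordering of the chain. After $s$ sweeps, $\dim(U_j/L_j)\le d_{j,s}$ for every $j$. This follows by induction from

$$d_{j+1,s}+2d_{j,s}/18=d_{j+1,s+1}.$$

In particular, $d_{t,2t}=2^{-t}m$ is a valid dimension bound at the start of round $t$. Every value $d_{j,s}$ used during that round is at least $2^{-t}m\ge m^{3/4}$.

List the pairs $(L_T,U_T)$ that arise from all sequences of choices. There are $O(1)$ choices per round, so the list has size $m^{O(1)}$. Each pair has $\dim(U_T/L_T)\le2^{-T}m\le\Delta$.

Over all sequences of choices, the analysis uses $m^{O(1)}$ instances of (R1)–(R3). By Lemma 5, at least half of the points $x\in S$ satisfy all of them. Fix such a point. For consecutive members of the current chain, define

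$$a_j=r(U_j|U_{j+1}),$$

$$a_j^*=r^*(L_j^\perp|L_{j+1}^\perp)=\dim(L_{j+1}/L_j)-r(L_{j+1}|L_j).$$

These numbers are at least $-\lambda$. We claim that the choices can be made so that, after $t$ rounds,

$$\Psi:=\sum_j16^{-j}(a_j+a_j^*)\le\delta\,32^{-t}m. \tag{9}$$

Note that $32^{-T}m\ge m^{3/4}$, so terms of size $O(\lambda)$ are negligible beside the right side.

Initially $\Psi=0$. Suppose that (9) holds at the start of round $t$. Lemma 7 provides a choice of $W$ with $a_t+a_t^*\le\delta2^{-t}m$, after which

$$\Psi\le2\delta\,32^{-t}m. \tag{10}$$

Under (10), every $a_j$ and $a_j^*$ is at most $16^t(\Psi+O(\lambda))\le\delta_02^{-t}m$. Thus the hypothesis of Lemma 6 holds for every replacement in the next sweep.

Mark values after the sweep with primes. We have

$$a_j'=r(U_j'|U_j)+r(U_j|U_{j+1}').$$

The first term vanishes for $j=0$. For $j>0$ it is at most $a_{j-1}+\lambda$, because $U_j'\subseteq U_{j-1}$. The second term has mean at most $a_j/32+O(\lambda)$ over $y$. The same estimates hold for $a_j^*$. By linearity of expectation,

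$$\mathbb E_y\Psi'\le\Big(\frac1{16}+\frac1{32}\Big)\Psi+O(\lambda).$$

Choose an index $y$ that attains this bound. Then (10) still holds, so we may choose the second sweep in the same way. Since $2(3/32)^2<1/32$, this proves (9) for $t+1$.

At the end, (9) gives

$$\sum_j(a_j+a_j^*)\le16^T(\Psi+O(\lambda))\le2\delta\Delta.$$

The two sums telescope to $r(\mathbb F^m|U_T)$ and $\dim L_T-r(L_T)$. Each is at least $-\lambda$, and so each is at most $\Delta$. These are the inequalities (8). ∎

**Lemma 10.** *One can construct $m^{O(1)}$ pairs $L^-\subseteq U^+\subseteq\mathbb F^m$, with $\dim(U^+/L^-)\le m^{0.99}$, that have the following property. For every nonempty $S$, there are a listed pair and a set $S'\subseteq S$ with $|S'|\ge|S|/m^{O(1)}$ such that each $U^+$-bucket contains at most one element of $S'$, and each $L^-$-bucket contains at most $2|S|/|L^-|$ elements of $S'$.*

*Proof:* Let $(L,U)$ be a pair from Lemma 9. Using a basis of $L$, identify the set of $L$-buckets with $\mathbb F^d$, where $d=\dim L$. Take $H$ and $H'$ from the lists of Lemma 8 in dimensions $m$ and $d$, respectively. Put $U^+=U+H$, and let $L^-$ be the annihilator of $H'$ in $L$. The $L^-$-buckets correspond to the cosets of $H'$. List all pairs obtained in this way. Each has $\dim(U^+/L^-)\le\Delta+2m^{0.98}\le m^{0.99}$.

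Given $S$, one pair $(L,U)$ satisfies (8) throughout a set $S_1\subseteq S$ of size at least $|S|/m^{O(1)}$. By Lemma 8(i), some $U^+$ separates a set $S_2\subseteq S_1$ with $|S_2|\ge|S_1|/2$.

Call an $L^-$-bucket *heavy* if it contains more than $2|S|/|L^-|$ elements of $S$. For each $H'$, fewer than half of the buckets are heavy. Let $E$ consist of the points of $S_2$ whose bucket is heavy for every $H'$.

Suppose that $|E|\ge|S_2|/2$. By (8), $E$ then meets at least $p^{d-\Delta}/m^{O(1)}\ge p^{d-2\Delta}$ of the $L$-buckets. By Lemma 8(ii), it meets at least half of the $L^-$-buckets for some $H'$, which is a contradiction.

Hence at least half of the points of $S_2$ lie in a non-heavy bucket for some $H'$. Choose the $H'$ that serves the most points, and let $S'$ be the set of those points. ∎

We now recurse on the gap. We seek a family $\mathcal V_m$ of at most $K(m)$ grids such that every nonempty $S\subseteq\mathbb F^m$ has some $V\in\mathcal V_m$ with

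$$|V|\le D(m)|S|,\qquad\nu_V(S)\ge|S|/D(m). \tag{11}$$

For bounded $m$, the zero subspace suffices, with $D(m)=p^m$. For larger $m$, take each pair from Lemma 10 and write $U^+=L^-\oplus Y$. Identify $Y$ with $\mathbb F^{m'}$ by choosing a basis, where $m'\le m^{0.99}$. Put $L^-+V'$ in $\mathcal V_m$ for every $V'\in\mathcal V_{m'}$.

Given $S$, take the pair and the set $S'$ provided by Lemma 10. Split $S'$ into its nonempty intersections with the $L^-$-buckets. Dot products with the basis of $Y$ map each part injectively into $\mathbb F^{m'}$. By induction, each image satisfies (11) for some $V'$. One choice of $V'$ serves parts whose total size is at least $|S'|/K(m')$. For $V=L^-+V'$, it follows that

$$|V|\le|L^-|\,D(m')\frac{2|S|}{|L^-|}=2D(m')|S|,\qquad\nu_V(S)\ge\frac{|S'|}{K(m')D(m')}.$$

We may therefore take nondecreasing functions $K$ and $D$ with

$$K(m)\le m^{O(1)}K(m_1),\qquad D(m)\le m^{O(1)}K(m_1)D(m_1),$$

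where $m_1=\lfloor m^{0.99}\rfloor$. The logarithms of the successive dimensions decrease geometrically. Hence $K(m)=m^{O(1)}$, and then $D(m)=m^{O(1)}$. Every construction above consists of polynomially many linear algebra operations and searches over polynomial-size sets. This proves our main combinatorial result.

**Theorem 11.** *For each fixed prime $p$, there is an integer $\Lambda=n^{O(1)}$ with the following property. In deterministic time $n^{O(1)}$, one can compute bases for a family $\mathcal V$ of at most $\Lambda$ subspaces of $\mathbb F^n$ such that every nonempty $S\subseteq\mathbb F^n$ has some $V\in\mathcal V$ with*

$$|V|\le\Lambda|S|\qquad\text{and}\qquad\nu_V(S)\ge|S|/\Lambda.$$

## V. RUNTIME AND MEASUREMENT BOUNDS

Enlarge $\Lambda$ so that $\Lambda\ge\log_2N+1$. For a positive integer $B$, let

$$\mathcal V(B)=\{V\in\mathcal V:|V|\le\Lambda B\}.$$

**Lemma 12.** *Let $w\ge0$ be a weight on $\mathbb F^n$, and let $0<s\le B$ be real. With fewer than $s$ exceptions, every frequency lies in a bucket of weight at most $\Lambda\|w\|_1/s$ for some $V\in\mathcal V(B)$.*

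*Proof:* Otherwise, apply Theorem 11 to a set of $\lceil s\rceil$ exceptions. Some $V\in\mathcal V(B)$ then has at least $s/\Lambda$ buckets, each of weight greater than $\Lambda\|w\|_1/s$. Their total weight exceeds $\|w\|_1$. ∎

Put $J=128\Lambda^2$ and $M=4\Lambda^2J$. The algorithm samples $f$ on

$$\mathcal T=\bigcup_{V\in\mathcal V(B)}(V+Z_M),\qquad|\mathcal T|\le B\,n^{O(1)}.$$

It maintains an estimate $\tilde x$, initially zero, with residual $x=\hat f-\tilde x$. It repeats the following steps $\lfloor\log_2B\rfloor+1$ times.

1. For every $V\in\mathcal V(B)$, every $V$-bucket $\Gamma$, and every $z\in Z_M$, compute $\sum_{\omega\in\Gamma}x(\omega)\zeta^{\omega\cdot z}$. To do so, use Fact 1 and subtract the contributions of $\tilde x$.
2. Apply Fact 2 to each bucket. Among the frequencies in that bucket with nonzero estimates, *nominate* the $J$ whose estimates are largest in magnitude, or all of them if there are fewer.
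3. For each nominated frequency, take the estimate from any one bucket that nominated it, and add this estimate to $\tilde x$.

Each round adds at most $\Lambda^2JB$ terms to $\tilde x$. Each term contributes to at most $\Lambda|Z_M|$ of the sums in step 1. The total runtime is therefore $B\,n^{O(1)}$.

The algorithm does not know which grids suit the signal. Nevertheless, we claim that for $1\le s\le B$, one round turns $x$ into a residual $x'$ with

$$\sigma_{s/2}(x')\le\Big(1+\frac1{2\Lambda}\Big)\sigma_s(x). \tag{12}$$

Let $S$ index the $\lfloor s\rfloor$ largest entries of $x$, and fix any $\sigma>\sigma_s(x)$. For a bucket $\Gamma$, put $t_\Gamma=\sum_{\omega\in\Gamma\setminus S}|x(\omega)|$. Call $\Gamma$ *crowded* if $|\Gamma\cap S|>M$.

Crowded buckets nominate at most $\Lambda Js/M\le s/4$ frequencies in all. In any other bucket, Fact 2 bounds the error of each estimate by $t_\Gamma/M$. The frequencies updated from uncrowded buckets thus contribute at most $\Lambda J\sigma/M=\sigma/(4\Lambda)$ to $\|x'\|_1$. The frequencies outside $S$ that are not nominated contribute at most $\sigma$.

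It remains to consider the elements of $S$ that are not nominated. Give weight $\sigma/s$ to each element of $S$, and weight $|x(\omega)|$ to every other frequency. The total weight is at most $2\sigma$. Apply Lemma 12 with parameter $s/4$. With fewer than $s/4$ exceptions, each $\omega\in S$ lies in a bucket with

$$|\Gamma\cap S|\le8\Lambda,\qquad t_\Gamma\le8\Lambda\sigma/s.$$

This bucket is uncrowded. If it does not nominate $\omega$, then either the estimate of $\omega$ is zero, or $J$ other frequencies in $\Gamma$ have estimates at least as large. In the second case, at least $J/2$ of those frequencies lie outside $S$, and one of them has true magnitude at most $2t_\Gamma/J$. In both cases,

$$|x(\omega)|\le\frac{2t_\Gamma}J+\frac{2t_\Gamma}M\le\frac{32\Lambda\sigma}{sJ}=\frac\sigma{4\Lambda s}.$$

These elements therefore contribute at most $\sigma/(4\Lambda)$. We have set aside at most $s/2$ frequencies and bounded the rest of $x'$ by $(1+1/(2\Lambda))\sigma$. Letting $\sigma$ decrease to $\sigma_s(x)$ proves (12).

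Apply (12) successively with $s=B,B/2,\dots$. There are at most $\Lambda$ rounds, and so

$$\|\hat f-\tilde x\|_1\le e^{1/2}\sigma_B(\hat f)\le2\sigma_B(\hat f).$$

Finally, output the $B$ largest entries of $\tilde x$. This adds at most $\sigma_B(\tilde x)\le3\sigma_B(\hat f)$ to the error. We have proved our main theorem.

**Theorem 13.** *Fix a prime $p$, and let $N=p^n$ and $1\le B\le N$. There is a deterministic algorithm that, for every $f:(\mathbb Z/p)^n\to\mathbb C$, returns a $B$-sparse vector $x^\sharp$ with*

$$\|\hat f-x^\sharp\|_1\le5\sigma_B(\hat f).$$

*It reads $f$ on a set of $B(\log N)^{O(1)}$ points that is independent of $f$. Its runtime, including the construction of this set, is $B(\log N)^{O(1)}$. In particular, it recovers every signal with at most $B$ nonzero frequencies exactly.*

The set $\mathcal T$ is a union of $\mathrm{polylog}(N)$ translated grids, whereas DSFT uses at least $B$ grids. Since exact recovery requires at least $B$ samples, both bounds in Theorem 13 are optimal up to their logarithmic factors.

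The algorithm also tolerates sample errors. Extend an error vector $\eta\in\mathbb C^{\mathcal T}$ by zero to $\mathbb F^n$. Parseval's identity gives $\|\hat\eta\|_1\le\|\eta\|_2$. Applying Theorem 13 to $f+\eta$ then bounds the error by $5\sigma_B(\hat f)+6\|\eta\|_2$.

## VI. SAMPLING: IMPROVING THE ERROR BOUND

If sublinear decoding time is not required, the same grids give an $\ell_2/\ell_1$ bound. Let $B'$ be the least power of two with $B'\ge16\Lambda B$. If $B'>N$, sample everywhere.

Otherwise, for each $s=1,2,4,\dots,B'$, let $q_s$ be the least power of $p$ with $q_s\ge n\Lambda\sqrt{B'/s}$. Let $Z^{(s)}$ be the multiset (1) with $q=q_s$. We sample on

$$\mathcal T'=\bigcup_s\ \bigcup_{V\in\mathcal V(s)}\big(V+Z^{(s)}\big).$$

Each set in this union has at most $\Lambda sq_s^2=B\,n^{O(1)}$ points.

Suppose that a signal $g$ vanishes on $\mathcal T'$. For each bucket $\Gamma$ of a grid in $\mathcal V(s)$, the function $g_\Gamma$ then vanishes on $Z^{(s)}$. Every nontrivial character has mean at most $n/q_s$ in magnitude over $Z^{(s)}$. Averaging $g_\Gamma(z)\zeta^{-\omega\cdot z}$ therefore gives

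$$|\hat g(\omega)|\le\frac n{q_s}\sum_{\omega'\in\Gamma}|\hat g(\omega')|\qquad(\omega\in\Gamma).$$

By Lemma 12 with $w=|\hat g|$, the $s$th largest entry of $\hat g$ has magnitude at most $\|\hat g\|_1/\sqrt{sB'}$. For $s<B'$, the entries of ranks $s,\dots,2s-1$ thus contribute at most $\|\hat g\|_1^2/B'$ to $\|\hat g\|_2^2$. The entries of rank at least $B'$ together satisfy the same bound. There are at most $\Lambda$ such groups, and so

$$\|\hat g\|_2\le\frac{\|\hat g\|_1}{4\sqrt B}. \tag{13}$$

We finish with the standard argument of [24]. Let $f^\sharp$ minimize the $\ell_1$ norm of the Fourier coefficients among all signals that agree with $f$ on $\mathcal T'$. Put $g=f-f^\sharp$, and let $S$ index the $B$ largest entries of $\hat f$. Minimality and (13) give

$$\|\hat g\|_1\le2\sum_{\omega\in S}|\hat g(\omega)|+2\sigma_B(\hat f)\le\tfrac12\|\hat g\|_1+2\sigma_B(\hat f).$$

Thus $\|\hat g\|_1\le4\sigma_B(\hat f)$, and a second use of (13) gives the following result.

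**Theorem 14.** *Fix a prime $p$, and let $N=p^n$ and $1\le B\le N$. In deterministic time $B(\log N)^{O(1)}$, one can construct $B(\log N)^{O(1)}$ sample points such that, for every $f:(\mathbb Z/p)^n\to\mathbb C$, any $\ell_1$-minimizing interpolant $f^\sharp$ satisfies*

$$\|\hat f-\widehat{f^\sharp}\|_2\le\sigma_B(\hat f)/\sqrt B.$$

## VII. CONCLUSION

On $(\mathbb Z/p)^n$ with $p$ fixed, deterministic sparse Fourier recovery needs only $B\cdot\mathrm{polylog}(N)$ samples and operations, and only $\mathrm{polylog}(N)$ aliasing grids. Up to logarithmic factors, randomness therefore gives no saving for exact or $\ell_1/\ell_1$ recovery on these groups.

Three limitations remain. The exponents inherited from Lemma 3 are far too large for practical use. Theorem 14 is not accompanied by a nearly linear-time decoder. Finally, the one-variable problem of [1] is not settled here. The decoder of Section V indicates what would be needed: $\mathrm{polylog}(N)$ moduli such that every set $S$ of integer frequencies occupies at least $|S|/\mathrm{polylog}(N)$ residue classes for some listed modulus of size at most $|S|\,\mathrm{polylog}(N)$.
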